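\documentclass[envcountsame]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\nb}[1]{\left\|#1\right\|}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Merge}{\mathsf{Merge}}
\newcommand{\Ut}{\tilde{U}}

\title{On MITL and alternating timed automata:\\
a short proof that boundedly many clocks suffice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
  Brihaye, Estiévenart and Geeraerts have stated that, over infinite
  timed words, the one-clock alternating timed automaton of an MITL
  formula $\varphi$ keeps its language when its clock copies are
  grouped into intervals with at most $M(\varphi)$ endpoints in
  total. We give a short, self-contained proof, based on one greedy
  merging rule for each of the two modalities. It covers unbounded
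  intervals, Zeno words and repeated timestamps. The printed value of
  $M(\varphi)$ is too small for some formulas, so we amend it in three
  places and give a counterexample for each. Where no amendment
  applies, we obtain the printed bound. A Büchi timed automaton with
  the amended number of clocks follows directly.
\end{abstract}

\section{Introduction}
Automata-based \emph{model-checking} begins by turning a specification
into an automaton. For real-time systems, the usual target is the class
of \emph{timed automata} \cite{AD94}, and a standard specification
language is MITL \cite{AFH96}, the fragment of the metric temporal
logic MTL without singular intervals. The difficulty of the translation
is that a formula such as $\Box(p\Rightarrow\lozenge_{[1,2]}q)$ can
have arbitrarily many pending obligations, whereas a timed automaton
has a fixed number of clocks.

Ouaknine and Worrell \cite{OW07} associate with each MTL formula
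$\varphi$ a \emph{one-clock alternating timed automaton} (OCATA)
$\Aa_\varphi$, in which each obligation has its own copy of the
clock. Brihaye, Estiévenart and Geeraerts group these copies into
intervals, first over finite words \cite{BEG13}, then over infinite
words \cite{BEG14}. The main theorem of \cite{BEG14} says that, for an
MITL formula, an explicit number $M(\varphi)$ of endpoints is enough to
accept all the models of $\varphi$. Its proof introduces tree-like
OCATA, shows that they can be complemented, and then appeals to
adaptations of the finite-word proofs of \cite{OW07} and \cite{BEG13}.

Later works bound the number of obligations in other settings. The tool
MightyL \cite{BGHM17} compiles the interval abstraction into a network
of timed automata. Over non-Zeno words, Akshay et al.\ \cite{AGGS24}
predict selected witnesses with future clocks, and Ho et al.\
\cite{HKMMP25} exploit a connection with Pnueli modalities. The work
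closest to ours in its aim is that of Bouyer, Srivathsan and Vishwanath
\cite{BSV26}, who decide satisfiability over non-Zeno words with simple
rules that merge or eliminate redundant obligations. Their until
obligations carry an age, a guessed waiting time when the interval is
bounded, and an identifier that is used for acceptance.

In the present work, we prove the theorem of \cite{BEG14} directly on
$\Aa_\varphi$, without complementation, waiting times or
identifiers. Given a model of $\varphi$, we build a single run, and
treat every until modality by the same rule:
\begin{quote}
  \emph{Merge the new copy with the youngest interval if they have a
    common witness. If that interval is also the oldest one, only its
    first witness counts.}
\end{quote}
The first sentence keeps the intervals far apart, which bounds their
number. The second one forbids postponing the oldest interval, which
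makes the run accepting. As the argument never uses the divergence of
time, Zeno words and unbounded intervals need no construction of their
own.

Several ingredients are borrowed. That a few witnesses serve all the
obligations of a non-singular interval goes back to \cite{AFH96}.
Grouping copies that share a witness, the merging operation and the
shape of the bound come from \cite{BEG13}. Merging as long as possible
is the classical greedy method for piercing intervals, and
Section~\ref{sec:sem} follows the usual correctness proof for the
alternating automata of LTL formulas \cite{V96}. Our contribution is
the rule above, with the one-line invariant from which the bound
follows.

First, in Section~\ref{sec:sem}, we recall the interval semantics and
show that it only accepts models of $\varphi$. We make explicit there
one convention about zero delays: a new copy is absorbed by an interval
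that already contains it. Then, in Section~\ref{sec:greedy}, we build
the greedy run and prove the theorem (Theorem~\ref{thm:main}). Our
bound amends the one printed in \cite{BEG14} in three places, and is at
most the printed one when no amendment applies. Finally, in
Section~\ref{sec:bound}, we show that the theorem is false with the
printed bound, by one example for each amendment.

\section{Preliminaries}
\paragraph{Basic notions.} An \emph{interval} is a non-empty convex
subset $I$ of $\R$, and $|I|=\sup I-\inf I$ is its length. We write
$I+t$ for its translate by $t$, and $I<J$ when each point of $I$ is
smaller than each point of $J$. We identify a number $v$ with the
singular interval $\{v\}$. A \emph{timed word} over a finite alphabet
$\Sigma$ is an infinite sequence
$\theta=(\sigma_1,\tau_1)(\sigma_2,\tau_2)\ldots$ with
$\sigma_n\in\Sigma$ and $0\leq\tau_1\leq\tau_2\leq\cdots$. Timestamps
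may repeat and need not diverge. We let $\tau_0=0$ and
$t_n=\tau_n-\tau_{n-1}$.

\paragraph{Metric Interval Temporal Logic.} All formulas are in
negative normal form. MTL formulas are built from the \emph{literals}
$\top$, $\bot$, $\sigma$ and $\neg\sigma$ (for $\sigma\in\Sigma$) with
$\wedge$, $\vee$, the \emph{until} $U_I$ and the \emph{release}
$\Ut_I$, where $I\subseteq\R^+$ has its endpoints in
$\N\cup\{\infty\}$. A formula is in MITL if none of its intervals is
singular. When $\theta$ is fixed, we write $n\models\chi$ if $\chi$
holds at position $n$. Literals and Boolean connectives have their
usual meaning, and:
\begin{itemize}
\item $n\models\varphi_1U_I\varphi_2$ iff there is $j\geq n$ with
  $\tau_j-\tau_n\in I$, $j\models\varphi_2$, and $k\models\varphi_1$
  for all $n\leq k<j$;
\item $n\not\models\varphi_1\Ut_I\varphi_2$ iff there is $j\geq n$ with
  $\tau_j-\tau_n\in I$, $j\not\models\varphi_2$, and
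  $k\not\models\varphi_1$ for all $n\leq k<j$.
\end{itemize}
The set of timed words that satisfy $\varphi$ at position $1$ is
$\sem{\varphi}$. We let $\lozenge_I\chi=\top U_I\chi$ and
$\Box\chi=\bot\Ut_{[0,\infty)}\chi$.

\paragraph{Alternating timed automata.} We only need the OCATA
$\Aa_\varphi$ of \cite{OW07}, in the form used in \cite{BEG14}. Its set
$L$ of locations consists of an initial location $\varphi_{init}$ and
of the until and release subformulas of $\varphi$. The release
locations are the accepting ones. As in \cite{BEG13}, distinct
occurrences of a subformula are regarded as distinct
(Remark~\ref{rem:share} lifts this convention). The automaton has one
clock $x$, whose reset is written `$x.$', and its transition function
is:
\begin{align*}
  \delta(\varphi_{init},\sigma)&=x.\delta(\varphi,\sigma),\\
  \delta(\varphi_1U_I\varphi_2,\sigma)&=
  \big(x.\delta(\varphi_2,\sigma)\wedge x\in I\big)\vee
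  \big(x.\delta(\varphi_1,\sigma)\wedge\varphi_1U_I\varphi_2\wedge
  x\leq\sup I\big),\\
  \delta(\varphi_1\Ut_I\varphi_2,\sigma)&=
  \big(x.\delta(\varphi_2,\sigma)\vee x\notin I\big)\wedge
  \big(x.\delta(\varphi_1,\sigma)\vee\varphi_1\Ut_I\varphi_2\vee
  x>\sup I\big).
\end{align*}
Here $\delta(\cdot,\sigma)$ commutes with $\wedge$ and $\vee$, and maps
a literal to its truth value on $\sigma$.

\section{The interval semantics and its soundness}\label{sec:sem}
In this section, $\varphi$ is any MTL formula. We recall the
definitions of \cite{BEG13,BEG14}, and then give a meaning to each
state of a run.

\paragraph{Interval semantics.} A \emph{state} is a pair $(\ell,J)$ of
a location and an interval $J\subseteq\R^+$. A \emph{configuration} is
a finite set $C$ of states such that, for each $\ell$, the intervals in
$C(\ell)=\{J\mid(\ell,J)\in C\}$ are disjoint. If $J<J'$, we call $J$
\emph{younger} and $J'$ \emph{older}. The number of \emph{clocks}
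$\nb{C(\ell)}$ counts $1$ for each singular interval and $2$ for each
other interval, and $\nb{C}=\sum_\ell\nb{C(\ell)}$.

For a set $S$ of states and an interval $H$, we let $S\models_H\ell$
iff $(\ell,H)\in S$, and $S\models_Hx.\gamma$ iff
$S\models_{\{0\}}\gamma$. A clock constraint holds iff all the points
of $H$ satisfy it, and $\wedge$ and $\vee$ are read as usual. This
relation is monotone in $S$. So, if $S\models_H\gamma$, then $S$
includes a \emph{minimal model} of $\gamma$ with respect to $H$, that
is, an inclusion-minimal set with the same property.

\paragraph{Approximation functions.} An \emph{approximation function}
$f$ maps each configuration $C$ to a possibly empty set of
configurations $C'$ such that, for all $\ell$:
$\nb{C'(\ell)}\leq\nb{C(\ell)}$; each interval of $C(\ell)$ is included
in one of $C'(\ell)$; and each infimum (supremum) in $C'(\ell)$ is an
infimum (supremum) in $C(\ell)$. It is \emph{$k$-bounded} if we always
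have $\nb{C'}\leq k$. In a location whose two youngest intervals are
$\{0\}$ and $J$, to \emph{merge} is to replace them by $[0,\sup J]$.
Let $\Merge(C,k)$ be the set of configurations with at most $k$ clocks
that are obtained from $C$ by merging in some, possibly none, of the
locations. Then $\Merge(\cdot,k)$ is a $k$-bounded approximation
function.

\paragraph{$f$-runs.} An \emph{$f$-run} on $\theta$ starts in
$C_0=\{(\varphi_{init},0)\}$. At step $n\geq1$, it chooses, for each
$(\ell,J)\in C_{n-1}$, a minimal model of $\delta(\ell,\sigma_n)$ with
respect to $J+t_n$. It forms the union $\overline{C}_n$ of these
models, and moves to some $C_n\in f(\overline{C}_n)$.

By the shape of $\delta$, the model chosen for $(\ell,J)$ consists of
\emph{new copies} $(\ell',0)$, with $\ell'$ strictly inside $\ell$, and
possibly of $(\ell,J+t_n)$. (All other locations count as strictly
inside $\varphi_{init}$.) We say that the state is \emph{kept} if its
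model contains $(\ell,J+t_n)$, and \emph{dropped} otherwise. When
$t_n=0$, a new copy may lie in a kept interval of the same location.
This case is left implicit in \cite{BEG14}; we let the interval absorb
the copy, so that $\overline{C}_n$ is a configuration.

The \emph{successors} of a state of $C_{n-1}$ are the states of $C_n$
that cover a state of its model (same location, larger or equal
interval). The run is \emph{accepting} if each infinite branch of
successors visits accepting locations infinitely often. A branch
changes location finitely often, so this means that \emph{no branch
  stays forever in an until location}. We write
$L^\omega_f(\Aa_\varphi)$ for the set of timed words with an accepting
$f$-run. The standard language $L^\omega(\Aa_\varphi)$ is the one given
by $\mathit{Id}:C\mapsto\{C\}$.

\paragraph{True states.} Let us fix a timed word $\theta$.

\begin{definition}
  Let $0\leq n<j$. Position $j$ is:
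  \begin{itemize}
  \item a \emph{witness} of $(\varphi_1U_I\varphi_2,J)$ after $n$ if
    $J+\tau_j-\tau_n\subseteq I$, $j\models\varphi_2$, and
    $k\models\varphi_1$ for all $n<k<j$;
  \item a \emph{violation} of $(\varphi_1\Ut_I\varphi_2,J)$ after $n$
    if $J+\tau_j-\tau_n$ meets $I$, $j\not\models\varphi_2$, and
    $k\not\models\varphi_1$ for all $n<k<j$.
  \end{itemize}
  The set $T_n$ of \emph{true states} consists of the until states with
  a witness after $n$ and of the release states with no violation after
  $n$.
\end{definition}
A true state remains true when its interval shrinks. We omit the
location when it is clear from the context.

\begin{lemma}\label{lem:unfold}
  Let $n\geq1$ and let $\chi$ be a subformula of $\varphi$.
  \begin{enumerate}
  \item[(a)] $n\models\chi$ iff
    $T_n\models_{\{0\}}\delta(\chi,\sigma_n)$.
  \item[(b)] If $\chi$ is an until or a release, then
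    $(\chi,J)\in T_{n-1}$ iff
    $T_n\models_{J+t_n}\delta(\chi,\sigma_n)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We use induction on $\chi$. Literals and Boolean connectives are
  immediate. For $\chi=\varphi_1U_I\varphi_2$, the induction hypothesis
  shows that $T_n\models_H\delta(\chi,\sigma_n)$ iff
  \[
    (n\models\varphi_2\text{ and }H\subseteq I)\quad\text{or}\quad
    (n\models\varphi_1\text{ and }(\chi,H)\in T_n),
  \]
  since an interval with a witness satisfies $x\leq\sup I$. This says
  that some $j\geq n$ satisfies $H+\tau_j-\tau_n\subseteq I$,
  $j\models\varphi_2$, and $k\models\varphi_1$ for all $n\leq k<j$.
  Taking $H=\{0\}$ gives (a), and taking $H=J+t_n$ gives (b). For
  $\chi=\varphi_1\Ut_I\varphi_2$, we have
  $T_n\not\models_H\delta(\chi,\sigma_n)$ iff
  \[
    (n\not\models\varphi_2\text{ and }H\text{ meets }I)
    \quad\text{or}\quad
    (n\not\models\varphi_1\text{ and }(\chi,H)\notin T_n),
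  \]
  since an interval with a violation does not satisfy $x>\sup I$. We
  conclude with the same two choices of $H$.\qed
\end{proof}

\begin{proposition}\label{prop:sound}
  For every approximation function $f$, if $C_0,C_1,\ldots$ is an
  accepting $f$-run on $\theta$, then $C_n\subseteq T_n$ for all
  $n\geq1$, and $\theta\in\sem{\varphi}$.
\end{proposition}
\begin{proof}
  We show that $(\psi,J)\in C_n$ implies $(\psi,J)\in T_n$, by
  induction on $\psi$. Let $\varphi_1$ and $\varphi_2$ be the arguments
  of $\psi$. Follow the successors of $(\psi,J)$ in $\psi$ as long as
  they are kept. At step $k>n$, the run chooses a model $S_k$ with
  respect to an interval that includes $J+\tau_k-\tau_n$. The new
  copies in $S_k$ are covered by states of $C_k$, so they are true by
  induction. By Lemma~\ref{lem:unfold}(a), if $S_k$ satisfies
  $x.\delta(\varphi_i,\sigma_k)$, then $k\models\varphi_i$.

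  If $\psi$ is an until, the state is dropped at some step $j$, as the
  run is accepting. Then $S_j$ satisfies the first disjunct of
  $\delta(\psi,\sigma_j)$. For $n<k<j$, the model $S_k$ is minimal and
  keeps the state, so it satisfies the second disjunct. Hence $j$ is a
  witness.

  If $\psi$ is a release, suppose that $j$ is a violation. At each step
  $n<k<j$, both $x.\delta(\varphi_1,\sigma_k)$ and $x>\sup I$ fail, so
  the state is kept. At step $j$, both $x.\delta(\varphi_2,\sigma_j)$
  and $x\notin I$ fail, a contradiction.

  Finally, the model chosen at step $1$ is covered by $C_1$, hence
  included in $T_1$. So $1\models\varphi$, by
  Lemma~\ref{lem:unfold}(a).\qed
\end{proof}

\section{Greedy merging: bounded runs for MITL}\label{sec:greedy}
We now let $\varphi$ be an MITL formula and $\theta\in\sem{\varphi}$,
and build an accepting run on $\theta$ with few clocks.

\paragraph{The bound.} Let $I$ have endpoints $a<b$. We call $I$
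\emph{critical} if $a=0\notin I$, or if $I$ is open and bounded and $a$
is a multiple of $|I|$. With $0/\infty=0$, let:
\begin{align*}
  N(\varphi_1U_I\varphi_2)&=
  \begin{cases}
    4&\text{if $a>0$ and $b=\infty$,}\\
    4\lceil a/|I|\rceil+3&\text{if $I$ is critical,}\\
    4\lceil a/|I|\rceil+2&\text{otherwise;}
  \end{cases}\\
  N(\varphi_1\Ut_I\varphi_2)&=
  \begin{cases}
    2&\text{if $b=\infty$,}\\
    2\lfloor b/|I|\rfloor+2&\text{otherwise.}
  \end{cases}
\end{align*}
Let $M^\infty(\chi)$ be the sum of the $N(\psi)$ over all occurrences
of until and release subformulas $\psi$ in $\chi$. Let $M^1$ be $0$ on
literals, and:
\begin{align*}
  M^1(\varphi_1\wedge\varphi_2)&=M^1(\varphi_1)+M^1(\varphi_2),\\
  M^1(\varphi_1\vee\varphi_2)&=\max\{M^1(\varphi_1),M^1(\varphi_2)\},\\
  M^1(\varphi_1U_I\varphi_2)&=M^\infty(\varphi_1)+M^1(\varphi_2)+1,\\
  M^1(\varphi_1\Ut_I\varphi_2)&=M^1(\varphi_1)+M^\infty(\varphi_2)+1.
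\end{align*}
The bound is $M(\varphi)=\max\{2,M^1(\varphi)\}$. We compare it with
that of \cite{BEG14} in Section~\ref{sec:bound}.

\paragraph{The greedy run.} Consider the intervals of an until
location. For the oldest one, we call its first witness
\emph{eligible}. For each of the others, we call all its witnesses
eligible. Step $n$ of the \emph{greedy run} first chooses the models:
\begin{description}
\item[(D)] For each state of $C_{n-1}$, choose a minimal model included
  in $T_n$. For an until state of which $n$ is a witness, choose one
  that drops the state.
\end{description}
Then it considers each location that has both a new copy and kept
intervals. Let $I$ be the interval of its modality and $J$ its youngest
kept interval. Witnesses are now taken after $n$, and eligibility
refers to the kept intervals.
\begin{description}
\item[(U)] In an until location, merge iff some eligible witness of $J$
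  is a witness of $0$.
\item[(R)] In a release location, merge iff $\inf J<|I|$.
\end{description}
The result is $C_n$. If $0\in J$, both conditions hold and
$[0,\sup J]=J$, which agrees with absorption. All the intervals of the
run are closed and bounded. An interval keeps its identity when time
elapses and when a new copy is merged with it.

\begin{example}
  Consider $\Box\lozenge_{[1,\infty)}p$ and the word
  $(p,0.1)(p,0.2)(p,0.3)\ldots$ Any two copies in the until location
  have a common witness, but merging them all yields an interval that is
  never dropped. In the greedy run, the only eligible witness of the
  first copy is at time $1.1$, which is too early for the second
  copy. So a second interval collects the copies created from time
  $0.2$ to time $1$. At time $1.1$ it becomes the oldest and stops
  growing, and at time $2$ it is dropped.
\end{example}

\paragraph{Properties of the greedy run.} We check that the run exists
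and is accepting, and then count its clocks.

\begin{lemma}\label{lem:run}
  The greedy run is well defined, satisfies $C_n\subseteq T_n$ for all
  $n\geq1$, and is accepting.
\end{lemma}
\begin{proof}
  We use induction on $n$. The models required by (D) exist by
  Lemma~\ref{lem:unfold}, part (a) for $n=1$ and part (b) afterwards.
  If $n$ is a witness of an until state, then $T_n$ satisfies the first
  disjunct of its transition, so the state can be dropped. Thus the
  kept intervals and the new copies are true. In (U), a common witness
  of $0$ and $J$ is a witness of $[0,\sup J]$, as $I$ is convex. In
  (R), a translate of $I$ is too long to fit in the gap $(0,\inf J)$.
  If it meets $[0,\sup J]$, it therefore contains $0$ or meets $J$. So
  a violation of $[0,\sup J]$ would be a violation of $0$ or of $J$.
  Hence $C_n\subseteq T_n$.

  If an interval of $\varphi_1U_I\varphi_2$ is kept at step $n$, it has
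  a witness beyond $n$, so $n\models\varphi_1$. In that case, for every
  interval $H$:
  \begin{equation}\label{eq:shift}
    \begin{gathered}
      \text{the witnesses of $H+t_n$ after $n$ are}\\[-2pt]
      \text{the witnesses of $H$ after $n-1$, except $n$.}
    \end{gathered}
  \end{equation}
  By \eqref{eq:shift} and (U), the first witness of the oldest interval
  never changes. By (D), this interval is eventually dropped. Every
  interval has finitely many older ones and never acquires new ones, so
  every until interval is eventually dropped.\qed
\end{proof}

\begin{lemma}[Invariant]\label{lem:inv}
  If $J<J'$ are intervals of an until location in $C_n$, then no
  eligible witness of $J'$ is a witness of $\sup J$.
\end{lemma}
\begin{proof}
  Consider the step at which $J=\{0\}$ is created, and let $K$ be the
  youngest kept interval. If $J'=K$, the claim is the reason why (U)
  did not merge. Otherwise, $K$ is not the oldest interval. A common
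  witness of $0$ and $J'$ would then be, by convexity, an eligible
  witness of $K$, and (U) would have merged.

  Afterwards, as long as both intervals are kept, $\sup J$ and $J'$
  change only by the elapsing of time. By \eqref{eq:shift}, $\sup J$
  gains no witness and $J'$ gains no eligible witness.\qed
\end{proof}

\begin{lemma}\label{lem:local}
  $\nb{C_n(\psi)}\leq N(\psi)$ for every until or release location
  $\psi$.
\end{lemma}
\begin{proof}
  Let $I$ be the interval of the modality, with endpoints $a<b$, and
  let $J_1<\cdots<J_m$ be the intervals of $C_n(\psi)$.

  Let $\psi$ be a release. If $b=\infty$, then (R) always merges and
  $m\leq1$. Otherwise, (R) leaves gaps of length at least $|I|$ between
  the intervals. Moreover $\inf J_m\leq b$, because a minimal model
  drops an interval that satisfies $x>b$. Hence $(m-1)|I|\leq b$ and
  $2m\leq N(\psi)$.

  Let $\psi$ be an until. Let $v_k=\sup J_k$, choose an eligible
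  witness $w_k$ of $J_k$, and let $d_k=\tau_{w_k}-\tau_n\geq0$. Then
  $v_k+d_k\in I$, and we claim that
  \begin{equation}\label{eq:sides}
    v_{k-1}+d_k<I\quad(2\leq k\leq m),\qquad
    I<v_{k+1}+d_k\quad(1\leq k\leq m-2).
  \end{equation}
  The first part is Lemma~\ref{lem:inv} for $J_{k-1}<J_k$. If the
  second part failed, $w_k$ would be a witness of
  $J_{k+1}\subseteq[v_k,v_{k+1}]$, and an eligible one since $k+1<m$.
  This contradicts Lemma~\ref{lem:inv} for $J_k<J_{k+1}$.

  If $b=\infty$, the second part forces $m\leq2$, which settles the
  first case in the definition of $N$. In the other cases, let
  $r=\lceil a/|I|\rceil$. If $m\leq2r+1$, there are at most $4r+2$
  clocks, so suppose $m\geq2r+2$. By \eqref{eq:sides}, we have
  $v_{m-1}<I$. For $k=2,4,\ldots,2r$, we also have
  $v_{k+1}-v_{k-1}\geq|I|$, with equality only if $I$ is open. Thus,
  reading $r|I|$ as $0$ when $r=0$:
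  \begin{equation}\label{eq:chain}
    a\;\geq\;v_{m-1}\;\geq\;v_{2r+1}\;\geq\;v_1+r|I|\;\geq\;a.
  \end{equation}
  Equality holds throughout. So $a\notin I$, $a=r|I|$, and $I$ is open
  if $r\geq1$: that is, $I$ is critical. Moreover $m=2r+2$ and
  $J_1=\{0\}$, so there are at most $2m-1=4r+3$ clocks.\qed
\end{proof}

This already bounds the number of clocks. The next lemma only sharpens
the count for the subformulas that are evaluated at most once.

\begin{lemma}\label{lem:global}
  $\nb{C_n}\leq M^1(\varphi)$ for all $n\geq1$.
\end{lemma}
\begin{proof}
  Each minimal model is obtained by unfolding $\delta$ and selecting
  one side of each disjunction that is met. Fix such a selection for
  each model of the run. A subformula $\chi$ is \emph{called} each time
  a selection evaluates $\delta(\chi,\sigma)$ on a reset clock. If
  $\chi$ is never called, the locations in $\chi$ stay empty. In any
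  case they hold at most $M^\infty(\chi)$ clocks, by
  Lemma~\ref{lem:local}.

  We show by induction that they hold at most $M^1(\chi)$ clocks if
  $\chi$ is called at most once in the whole run. A call to a
  conjunction calls both arguments once, and a call to a disjunction
  calls only one of them. A single call to $\varphi_1U_I\varphi_2$
  creates at most one copy, which stays singular and costs one clock. A
  selection that calls $\varphi_2$ does not retain this copy, so
  $\varphi_2$ is called at most once. The same holds for
  $\varphi_1\Ut_I\varphi_2$, with $\varphi_1$ in place of $\varphi_2$.
  These are the four clauses defining $M^1$, and $\varphi$ is called
  once.\qed
\end{proof}

\begin{remark}\label{rem:share}
  If equal subformulas share a location, only this last proof changes.
  Count calls per occurrence, unfolding each state on behalf of every
  occurrence that has contributed a copy to it. Charge $N(\psi)$ to an
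  occurrence of $\psi$ that is called more than once, and $1$ to an
  occurrence that is called once. A charge of the first kind pays for
  the whole location. If there is none, each endpoint in the location
  stems from a different occurrence, which pays for it. The same
  induction bounds the total charge by $M^1(\varphi)$.
\end{remark}

\paragraph{OCATA and MITL.} We can now conclude.

\begin{theorem}\label{thm:main}
  For every MTL formula $\varphi$ in negative normal form,
  $L^\omega(\Aa_\varphi)=\sem{\varphi}$. If $\varphi$ is in MITL,
  $k\geq M(\varphi)$, and $f$ is an approximation function with
  $\Merge(C,k)\subseteq f(C)$ for all $C$, then
  \[
    L^\omega_f(\Aa_\varphi)=L^\omega(\Aa_\varphi)=\sem{\varphi}.
  \]
  In particular, this holds for the $M(\varphi)$-bounded approximation
  function $f^\star_\varphi=\Merge(\cdot,M(\varphi))$.
\end{theorem}
\begin{proof}
  By Proposition~\ref{prop:sound}, these languages are included in
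  $\sem{\varphi}$. Let $\theta\in\sem{\varphi}$. For any MTL formula,
  rule (D) alone defines an $\mathit{Id}$-run of true states, by
  Lemma~\ref{lem:unfold}. It drops each until state at its first
  witness, so it is accepting. For an MITL formula, the greedy run is
  accepting by Lemma~\ref{lem:run}. It is an $f$-run, since
  $C_n\in\Merge(\overline{C}_n,k)$ by Lemma~\ref{lem:global}.\qed
\end{proof}

The theorem also covers the function $F^K$ of \cite{BEG14}, with
$K=\max\{2|L|,M(\varphi)\}$. This function returns $\Merge(C,K)$ when
that set is non-empty, and otherwise groups all the intervals of each
location.

\paragraph{From MITL to Büchi timed automata.} As in
\cite{GO01,BGHM17}, one acceptance condition per until subformula can
replace the Miyano--Hayashi markers used in \cite{BEG14}.

\begin{corollary}
  For every MITL formula $\varphi$ in negative normal form, one can
  build a Büchi timed automaton with $M(\varphi)$ clocks that accepts
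  $\sem{\varphi}$.
\end{corollary}
\begin{proof}
  A location of the timed automaton lists, for each $\ell\in L$, the
  intervals of $\ell$ in order, each as one or two clock names. Guards
  on these clocks determine the minimal models of each interval, and
  whether it contains $0$. A transition chooses the models, deletes the
  dropped intervals, and either adds or merges each new copy that is
  not absorbed. It exists only if the result needs at most $M(\varphi)$
  clocks. The remaining endpoints keep their clocks, and each new
  endpoint resets a free clock. The runs of this automaton describe
  $f^\star_\varphi$-runs, and they include all greedy runs.

  For each until location, we require infinitely many transitions at
  which it is empty or its oldest interval is dropped. As an interval
  never acquires older ones, this holds iff no branch stays forever in
  the location. The usual counter turns these conditions into a single
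  Büchi condition without adding clocks. We conclude by
  Proposition~\ref{prop:sound} and Lemma~\ref{lem:run}.\qed
\end{proof}

\section{On the value of the bound}\label{sec:bound}
Let $M_0(\varphi)$ be the bound printed in \cite{BEG14}. It uses the
same clauses for $M$ and $M^1$. In $M^\infty$, it counts
$4\lceil a/|I|\rceil+2$ for each until and $2\lceil b/|I|\rceil+2$ for
each release, and it takes a maximum at disjunctions. Our count for a
release is never larger. So $M$ can exceed $M_0$ only through three
amendments to $M^\infty$:
\begin{enumerate}
\item at disjunctions, we take a sum;
\item for an until with a critical interval, we add one clock;
\item for an until with $a>0$ and $b=\infty$, we count $4$ clocks. This
  is an increase only if $\lceil a/\infty\rceil$ is read as $0$ rather
  than $1$.
\end{enumerate}
When none of them applies, $M(\varphi)\leq M_0(\varphi)$, and
Theorem~\ref{thm:main} with $k=M_0(\varphi)$ is the printed statement.
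None of the three can be omitted.

\begin{proposition}
  For each of the following formulas $\varphi$, no
  $M_0(\varphi)$-bounded approximation function $f$ satisfies
  $L^\omega_f(\Aa_\varphi)=\sem{\varphi}$:
  \begin{enumerate}
  \item $\Box\big(u\vee(p\wedge\lozenge_{[1,2]}u)\vee
    (q\wedge\lozenge_{[1,2)}u)\big)$;
  \item $\Box(\neg p\vee\lozenge_{(1,2)}q)$;
  \item $\Box\lozenge_{[1,\infty)}p$, if $\lceil1/\infty\rceil$ is read
    as $0$.
  \end{enumerate}
  For the first two, the bound $\max\{2|L|,M_0(\varphi)\}$ fails as
  well.
\end{proposition}
\begin{proof}
  In each case, we give a model of $\varphi$ and consider an accepting
  $f$-run on it. The location of $\Box$ always holds a clock. We name
  the copies in the until locations by their creation times. A copy
  stays covered at least until its first witness, and intervals are
  never split. By Proposition~\ref{prop:sound}, copies in the same
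  interval have a common witness. Two distinct values cost at least two
  clocks, and three values cost only two iff they lie in one interval.

  1. Here $M_0(\varphi)=7$ and $2|L|=8$. Read $p,q,p,q$ at times
  $0.1,0.2,0.3,0.4$, and again at times $0.6,0.7,0.8,0.9$. Then read
  $u$ at times $1.5,2.5,3.5,\ldots$ The first four copies have their
  only witness at time $1.5$, and the last four at time $2.5$. At time
  $0.9$, each of the two until locations thus needs four clocks, and
  the run needs nine.

  2. Here $M_0(\varphi)=7$ and $2|L|=6$. The letter $q$ occurs at times
  $2.5$, $3$, $3.7$, $4$, $4.9$, $6$, $7,\ldots$ The letter $p$ occurs
  at the times below, the $p$ at time $3$ coming before the $q$ at time
  $3$.
  \[
    \begin{array}{l|c|c|c|c|c|c}
      \text{times of }p\ &\ 0.8,\,0.9\ &\ 1.5,\,1.6\ &2&\ 2.1,\,2.2\ &
      \ 2.8,\,2.9\ &3\\\hline
      \text{their witnesses}\ &2.5&3&\ 3.7\ &3.7,\,4&4&\ 4.9
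    \end{array}
  \]
  Suppose that the until location never holds more than six clocks. At
  time $2.2$, the first two columns need two clocks each, so the copies
  $2$, $2.1$ and $2.2$ lie in one interval. Its only witness is at time
  $3.7$. Just after the $p$ at time $3$, this interval needs two
  clocks, the second and fifth columns need two each, and the last
  column needs one. This makes seven, a contradiction.

  3. Here $M_0(\varphi)=3$, which leaves two clocks for the until
  location. On the word $(p,0.1)(p,0.2)(p,0.3)\ldots$, this location
  covers the clock values $0$, $0.1$ and $0.2$ from the third step on.
  So it always holds a single interval, which contains $0$. This
  interval never satisfies $x\geq1$, and the run is not accepting.\qed
\end{proof}

The repeated timestamp in the second example is essential. If
timestamps increase strictly, then $d_m>0$ in the proof of
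Lemma~\ref{lem:local}. The first inequality of \eqref{eq:chain} is then
strict, and the additional clock is never used.

\end{document}
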